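\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,natbib,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Solve}{\mathrm{Solve}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\La}{{L^\alpha}}
\allowdisplaybreaks

\title{Hessian-Free Personalized Decentralized Bilevel Optimization:\\ Near-Optimal Round Complexity and the Role of the Third Moment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In personalized decentralized stochastic bilevel optimization, $n$ agents share an upper-level variable and each has its own strongly convex lower-level problem. We ask how many rounds they need to bring the expected squared hypergradient norm below $\epsilon$, if each agent makes one stochastic gradient query per round and has no Hessian-vector products. We assume standard smoothness and gradient noise with a bounded moment of order $\alpha\ge2$, with sufficiently large fixed constants. For $n$ at most polynomial in $1/\epsilon$ and spectral gap at least $\epsilon^{3/2}$, we prove that the dimension-free complexity is
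\[
\tilde\Theta\big(n^{-1}\epsilon^{-3}+\epsilon^{-\gamma}\big),\qquad \gamma=\max\Big\{\frac{3\alpha-2}{2\alpha-2},\ \frac74\Big\}.
\]
Linear speedup therefore stops at a floor that the noise variance does not determine. The floor is $\epsilon^{-2}$ under bounded variance, falls to $\epsilon^{-7/4}$ under a bounded third moment, and stays there even for bounded noise. The lower bound holds in polynomial dimension for all randomized algorithms, with unlimited communication. The matching algorithm stores and sends only vectors.
\end{abstract}

\section{Introduction}
Bilevel optimization describes learning tasks in which one set of parameters is fitted for each value of another, as in meta-learning and hyperparameter tuning. When the data are spread over $n$ agents and each agent fits its own model, the problem is
\begin{equation}\label{eq:problem}
\min_{x\in\R^p}\ \Phi(x)=\frac1n\sum_{i=1}^n f_i(x,y_i^*(x)),\qquad y_i^*(x)=\argmin_{y\in\R^q}g_i(x,y).
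\end{equation}
Here $g_i$ is strongly convex in $y$, and only agent $i$ can sample derivatives of $f_i$ and $g_i$. The goal is a point $\hat x$ with $\E\|\nabla\Phi(\hat x)\|^2\le\epsilon$.

\citet{chen2023} call \eqref{eq:problem} \emph{personalized} decentralized stochastic bilevel optimization (DSBO). They distinguish it from \emph{global} DSBO, where a single $y^*(x)$ minimizes the average of the $g_i$. For the global problem they obtained $\tilde\cO(\epsilon^{-2})$ samples per agent from gradients and matrix-vector products. They asked whether such a cost can fall in proportion to $1/n$, which is called linear speedup, and whether DSBO can be made Hessian-free. For the global problem both questions now have positive answers \citep{kong2024,wang2024}.

The personalized problem looks easier, since its hypergradient is the average of the local ones. In one respect it is harder. In the global problem the agents can average away their noise before doing anything nonlinear with it. In \eqref{eq:problem}, each agent must solve a lower-level problem and invert a Hessian from its own samples, and averaging afterwards does not remove the bias of these steps. This paper determines, up to logarithms, how much that costs when only gradients are available.

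\subsection{Our contributions}
Let $\alpha\in[2,\infty]$ be the order of the bounded noise moment, and put
\begin{equation}\label{eq:gamma}
\bar\alpha=\min\{\alpha,3\},\qquad \gamma=\frac{3\bar\alpha-2}{2\bar\alpha-2}\in\Big[\frac74,2\Big].
\end{equation}
All results are under the assumptions of Section~\ref{sec:prelim}, with the problem constants held fixed.
\begin{itemize}
\item We give a Hessian-free algorithm that uses $\tilde\cO(n^{-1}\epsilon^{-3}+\epsilon^{-\gamma}+\epsilon^{-1}/\sqrt{1-\rho})$ rounds on a network with spectral gap $1-\rho$ (Theorem~\ref{thm:upper}). Its main component is a hypergradient estimator whose bias after $\tilde\cO(B)$ samples is $\cO(B^{-(\bar\alpha-1)/\bar\alpha})$ in every dimension.

\item We prove that every randomized algorithm needs $\Omega(n^{-1}\epsilon^{-3}+\epsilon^{-7/4}+\epsilon^{-\gamma}/\mathrm{polylog}\,n)$ rounds on some instance with absolute problem constants and dimension polynomial in $n/\epsilon$ (Theorem~\ref{thm:lower}). This holds even with unlimited communication, and even when all agents have the same hyper-objective $f_i(x,y_i^*(x))$.

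\item The two bounds match up to logarithms when $n\le\mathrm{poly}(1/\epsilon)$ and $1-\rho\ge\epsilon^{3/2}$ (Corollary~\ref{cor:tight}). In this range the largest possible speedup is $\tilde\Theta(\epsilon^{-1})$ under bounded variance and $\tilde\Theta(\epsilon^{-5/4})$ under a bounded third moment.
\end{itemize}

\subsection{Related work}
\textbf{Hessian-free bilevel optimization.} Non-asymptotic analysis with second-order oracles goes back to \citet{ghadimi2018}. Such oracles can be avoided by penalty methods \citep{kwon2023} or finite differences \citep{yang2023}. For one agent, gradients alone give the rate $\tilde\cO(\epsilon^{-1})$ without noise and $\tilde\cO(\epsilon^{-3})$ under bounded variance \citep{kwon2024,chen2025}. Lower bounds of order $\epsilon^{-3}$ were obtained for a restricted oracle by \citet{kwon2024}, and recently for the usual one \citep{gu2026,pan2026,zhang2026}. The exponent of our term $n^{-1}\epsilon^{-3}$ is due to these works. We include a proof of that term because we need it for bounded noise.

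\textbf{Decentralized stochastic bilevel optimization.} Global DSBO was studied by \citet{chen2022,yang2022,chen2023}, and its transient behavior by \citet{kong2024}. For the personalized problem, \citet{lu2022} report linear speedup of the leading term with second-order oracles. The guarantees of \citet{niu2023}, \citet{li2023} and \citet{hu2023} also use second-order oracles, and contain leading terms that do not decrease with $n$ when all agents participate. These upper bounds do not say where speedup must end. \citet{tyurin2025} proves limits on scalability that come from the cost of communication. Ours persist when communication is free.

\textbf{Stochastic nonconvex optimization.} For single-level problems, minibatch SGD needs $\cO(n^{-1}\epsilon^{-2}+\epsilon^{-1})$ rounds, so its floor does not involve the noise. Our lower bound builds on the hidden chains of \citet{carmon2020} and the rarely informative oracles of \citet{arjevani2023}. Our tracking of $y_i^*$ is a finite-difference version of Hessian-corrected momentum \citep{arjevani2020,tran2022}. The expression $\frac{3\alpha-2}{2\alpha-2}$ is also the single-level exponent for heavy tails, $\alpha\in(1,2]$ \citep{zhang2020}. Here it appears for $\alpha\in[2,3]$. We also use three classical ideas: Lindeberg's replacement argument, iterative refinement for linear systems, and the dyadic gluing of Whitney's extension theorem.

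\textbf{Notation.} $\|\cdot\|$ is the Euclidean norm of a vector and the operator norm of a matrix or multilinear form. For a random vector, $\|Z\|_\La=(\E\|Z\|^\alpha)^{1/\alpha}$. The two parts of $d\in\R^{p+q}$ are $d^x$ and $d^y$. We write $\bar x_k$ and $\bar u_k$ for averages over agents. The symbols $\tilde\cO$ and $\tilde\Theta$ hide powers of $\log(n/\epsilon)$.

\begin{table}[t]
\centering\small
\caption{Rounds needed for $\E\|\nabla\Phi\|^2\le\epsilon$. HVP means that Hessian- and Jacobian-vector products are used. Earlier bounds are leading terms as $\epsilon\to0$. The last three rows are under the conditions of Corollary~\ref{cor:tight}.}
\medskip
\begin{tabular}{lllll}
\toprule
Reference & Problem & Oracle & Moment & Rounds\\
\midrule
\citet{chen2023} & global & HVP & $2$ & $\tilde\cO(\epsilon^{-2})$\\
\citet{niu2023} & personalized & HVP & $2$ & $\cO(\epsilon^{-2})$\\
\citet{wang2024} & global & gradient & $2$ & $\cO(n^{-1}\epsilon^{-7/2})$\\
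\citet{chen2025} & one agent & gradient & $2$ & $\tilde\cO(\epsilon^{-3})$\\
\midrule
This paper & personalized & gradient & $2$ & $\tilde\Theta(n^{-1}\epsilon^{-3}+\epsilon^{-2})$\\
This paper & personalized & gradient & $\alpha\in[2,3]$ & $\tilde\Theta(n^{-1}\epsilon^{-3}+\epsilon^{-(3\alpha-2)/(2\alpha-2)})$\\
This paper & personalized & gradient & $\alpha\in[3,\infty]$ & $\tilde\Theta(n^{-1}\epsilon^{-3}+\epsilon^{-7/4})$\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}\label{sec:prelim}
The smoothness and network conditions are those of \citet{chen2023}, with matrices measured in operator norm. We need no bound on heterogeneity.

\begin{assumption}[Smoothness]\label{as:smooth}
For each $i$, the maps $f_i,\nabla f_i,\nabla g_i,\nabla^2g_i$ are $L$-Lipschitz, and $g_i$ is $\mu$-strongly convex in $y$. Moreover $\Phi(0)-\inf\Phi\le\Delta$ and $\|y_i^*(0)\|\le\Delta$.
\end{assumption}

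\begin{assumption}[Network]\label{as:net}
The gossip matrix $W$ is symmetric and doubly stochastic, and $\rho=\|W-\one\one^\top/n\|<1$.
\end{assumption}

\begin{assumption}[Noise]\label{as:noise}
At every $(x,y)$, the oracle of agent $i$ returns unbiased estimates $\nabla f_i(x,y;\xi)$ and $\nabla g_i(x,y;\xi)$ of the two gradients. Their errors have $L^\alpha$ norm at most $\sigma$, where $\alpha\in[2,\infty]$. Each call uses an independent seed $\xi$.
\end{assumption}

The case $\alpha=2$ is bounded variance, and $\alpha=\infty$ is bounded noise. The law of the noise may depend on the query point.

\begin{defi}
In one \emph{round}, each agent makes at most one oracle call and exchanges messages with its neighbors. An algorithm finds an \emph{$\epsilon$-stationary point} if its output satisfies $\E\|\nabla\Phi(\hat x)\|^2\le\epsilon$.
\end{defi}

In the lower bound, every query and the output may be any measurable function of shared randomness and of all answers received by all agents in earlier rounds.

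\section{Hessian-Free DSBO with Near-Optimal Round Complexity}
We use the following standard facts \citep[Lemma 2.2]{ghadimi2018}.
\begin{lemma}\label{lem:hyper}
Let $\bar\nabla f_i=\nabla_xf_i-\nabla^2_{xy}g_i\,(\nabla_y^2g_i)^{-1}\nabla_yf_i$. Under Assumption~\ref{as:smooth},
\[
\nabla\Phi(x)=\frac1n\sum_{i=1}^n\bar\nabla f_i(x,y_i^*(x)).
\]
The map $\bar\nabla f_i$ is bounded, and $\bar\nabla f_i$, $y_i^*$ and $\nabla\Phi$ are Lipschitz, with constants depending only on $L$ and $\mu$.
\end{lemma}

\subsection{Main challenge}
With $B$ samples an agent knows a gradient to accuracy $B^{-1/2}$. A finite difference with spacing $\lambda$ then multiplies a unit vector by the Hessian with bias $\lambda$ and noise $B^{-1/2}/\lambda$. Averaging over agents reduces only the noise, so we need $\lambda\approx\sqrt\epsilon$.

If $B\ll1/\epsilon$, the noise in this product is much larger than the vector we started from. To invert the Hessian we must feed the noisy product into another finite difference. That map is nonlinear, so it turns noise into bias. A smaller spacing removes the bias but creates still more noise. This suggests a cost of $1/\epsilon$ rounds per hypergradient. We show that under bounded variance this cost is essentially unavoidable, and that with any higher moment it can be reduced.

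\subsection{A Hessian-free hypergradient oracle}
Fix a batch size $B$ and set
\[
\nu=B^{-1/2},\qquad h=B^{-1/3},\qquad \lambda=B^{-(\bar\alpha-1)/\bar\alpha}.
\]
Each occurrence of $\widehat\nabla f_i$ or $\widehat\nabla g_i$ denotes an average of $B$ fresh oracle calls. For agent $i$ at a point $(x,y)$, and for $v\in\R^q$, define
\[
\widehat D(v)=\tfrac12\big[\widehat\nabla g_i(x,y+v)-\widehat\nabla g_i(x,y-v)\big],\qquad
\widehat H(v)=\frac{\|v\|}{h}\,\widehat D^y\Big(\frac{hv}{\|v\|}\Big),\qquad \widehat H(0)=0 .
\]
Algorithm~\ref{alg:solve} is a coarse, local counterpart of the Hessian-inverse-gradient product oracle of \citet{chen2023}.

\begin{algorithm}[ht]
\caption{$\Solve(v)$}\label{alg:solve}
\begin{algorithmic}[1]
\STATE Set $z=0$.
\STATE Repeat $\lceil 2(L/\mu)\log B\rceil$ times: $z\leftarrow z-(\widehat H(z)-v)/L$.
\STATE \textbf{Output:} $z$.
\end{algorithmic}
\end{algorithm}

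Algorithm~\ref{alg:hyper} refines it. The residual is kept in two parts, which are passed through $\widehat D$ separately. The part $a_t$ is small. The part $r_t$ is larger, but it is close to a sum of independent centered vectors.

\begin{algorithm}[ht]
\caption{Hypergradient estimation by agent $i$ at $(x,y)$}\label{alg:hyper}
\begin{algorithmic}[1]
\STATE \textbf{Input:} batch size $B$, threshold $c_0$.
\STATE $\phi=\widehat\nabla f_i(x,y)$, \ $u=\phi^x$, \ $a_0=\lambda\phi^y$, \ $r_0=0$, \ $t=0$.
\WHILE{$t<\lceil\log_2B\rceil$ and $\|a_t\|+\|r_t\|\le c_0$}
\STATE $z_t=\Solve(a_t)$, \quad $z_t'=\Solve(r_t)$.
\STATE $d_t=\widehat D(z_t)+\widehat D(z_t')$, \quad $b_t=\widehat H(z_t+z_t')$.
\STATE $a_{t+1}=2(a_t+r_t-b_t)$, \quad $r_{t+1}=2(b_t-d_t^y)$.
\STATE $u\leftarrow u-2^{-t}d_t^x/\lambda$, \quad $t\leftarrow t+1$.
\ENDWHILE
\STATE \textbf{Output:} $u$.
\end{algorithmic}
\end{algorithm}

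\begin{theorem}\label{thm:est}
Suppose Assumptions~\ref{as:smooth} and~\ref{as:noise} hold. There are $c_0,B_0,C>0$, depending only on $L,\mu,\sigma$, such that for $B\ge B_0$ and every $(x,y)$, Algorithm~\ref{alg:hyper} makes $\cO(B\log^2B)$ oracle calls and
\[
\|\E u-\bar\nabla f_i(x,y)\|\le C\lambda,\qquad \E\|u-\bar\nabla f_i(x,y)\|^2\le\frac{C}{\lambda^2B}.
\]
\end{theorem}

\subsection{The decentralized algorithm}
Each agent must also follow $y_i^*(x)$ as $x$ moves. For $w,\delta\in\R^{p+q}$, we estimate $\nabla_yg_i(w+\delta)-\nabla_yg_i(w)$ by
\[
\widehat G_i(w,\delta)=\frac{\|\delta\|}{2hB}\sum_{j=1}^B\Big[\nabla_yg_i\Big(w+\theta_j\delta+\frac{h\delta}{\|\delta\|};\xi_j\Big)-\nabla_yg_i\Big(w+\theta_j\delta-\frac{h\delta}{\|\delta\|};\xi_j'\Big)\Big],
\]
where the $\theta_j$ are independent and uniform on $[0,1]$, and $\widehat G_i(w,0)=0$.

Let $\widetilde W$ be a polynomial in $W$ with $\widetilde W\one=\one$ and $\|\widetilde W-\one\one^\top/n\|\le1/B$. Chebyshev acceleration applies such a matrix in $\cO(\log B/\sqrt{1-\rho})$ rounds \citep{scaman2017}.

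\begin{algorithm}[ht]
\caption{Hessian-free personalized DSBO}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} integers $K,B,m$, stepsizes $\eta,\beta$. Write $w_{i,k}=(x_{i,k},y_{i,k})$.
\STATE $w_{i,0}=0$, \quad $v_{i,0}=\widehat\nabla_yg_i(0,0)$.
\FOR{$k=0,\dots,K-1$, all agents $i$ in parallel}
\STATE Let $u_{i,k}$ be the average of $m$ independent runs of Algorithm~\ref{alg:hyper} at $w_{i,k}$.
\STATE $x_{i,k+1}=\sum_j\widetilde W_{ij}(x_{j,k}-\eta u_{j,k})$, \quad $y_{i,k+1}=y_{i,k}-v_{i,k}/L$.
\STATE $v_{i,k+1}=(1-\beta)\big(v_{i,k}+\widehat G_i(w_{i,k},w_{i,k+1}-w_{i,k})\big)+\beta\,\widehat\nabla_yg_i(w_{i,k+1})$.
\ENDFOR
\STATE \textbf{Output:} $\hat x=\bar x_k$ for $k$ uniform in $\{0,\dots,K-1\}$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Suppose Assumptions~\ref{as:smooth}--\ref{as:noise} hold. There are $\eta,A,B_0,C>0$, depending only on $L,\mu,\sigma,\Delta$, such that Algorithm~\ref{alg:main} with $B\ge B_0$ and $\beta=Ah$ satisfies
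\begin{equation}\label{eq:rate}
\E\|\nabla\Phi(\hat x)\|^2\le C\Big(\frac1K+\lambda^2+\frac1{nm\lambda^2B}\Big).
\end{equation}
For $\epsilon\le1/2$ and suitable $K,B,m$, it finds an $\epsilon$-stationary point in
\[
\cO\Big(\Big(\frac1{n\epsilon^3}+\frac1{\epsilon^{\gamma}}\Big)\log^2\frac1\epsilon+\frac{\log(1/\epsilon)}{\epsilon\sqrt{1-\rho}}\Big)\quad\text{rounds.}
\]
\end{theorem}
Each agent stores $\cO(p+q)$ numbers and sends only vectors in $\R^p$. The next theorem shows that the first two terms are necessary up to logarithms.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,C_\star,\epsilon_0>0$ with the following property. Let $\alpha\in[2,\infty]$, $n\ge1$ and $\epsilon\le\epsilon_0$. For every randomized algorithm that uses at most
\[
c\,\Big(\frac1{n\epsilon^3}+\frac1{\epsilon^{7/4}}+\frac{1}{\epsilon^{\gamma}(\log_2 8n)^{C_\star}}\Big)
\]
rounds, there is an instance on which $\E\|\nabla\Phi(\hat x)\|^2>\epsilon$. The instance satisfies Assumptions~\ref{as:smooth} and~\ref{as:noise} with $\mu=1/2$ and $L=\sigma=\Delta=C_\star$. Its dimensions $p,q$ are polynomial in $n/\epsilon$, and $f_i(x,y_i^*(x))=\Phi(x)$ for every $i$.
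\end{theorem}

\subsection{Consequences for linear speedup}
\begin{corollary}\label{cor:tight}
Fix $\mu\le1/2$ and $L,\sigma,\Delta\ge C_\star$. Suppose $n\le\mathrm{poly}(1/\epsilon)$ and $1-\rho\ge\epsilon^{3/2}$. Over instances of all dimensions satisfying Assumptions~\ref{as:smooth}--\ref{as:noise}, the minimax number of rounds needed to find an $\epsilon$-stationary point is $\tilde\Theta(n^{-1}\epsilon^{-3}+\epsilon^{-\gamma})$. The speedup over one agent is $\tilde\Theta(\min\{n,\epsilon^{\gamma-3}\})$.
\end{corollary}
This follows from the two theorems, because the network term is then $\tilde\cO(\epsilon^{-7/4})$. Equivalently, linear speedup begins only after about $n^{\gamma/(3-\gamma)}$ rounds, even on a complete graph. This transient time is $n^2$ under bounded variance and $n^{7/5}$ under a bounded third moment.

Under bounded variance the floor $\epsilon^{-2}$ equals the rate that Hessian-vector products achieve without any speedup \citep{niu2023}. About $1/\epsilon$ Hessian-free agents match that rate, and no polynomial number of them beats it by more than logarithmic factors.

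\subsection{Proof sketch}
\subsubsection{Upper bound}
A central difference in a random centered direction $Z$ has bias $\cO(\E\|Z\|^2)$ by Taylor's theorem. If $Z$ is a sum of independent terms $Z_j$, then $Z$ and $-Z$ are nearly equal in law, and the bias should be smaller. Lindeberg's argument would show this if $\nabla g_i$ had one more derivative. We recover that derivative from the fact that $\nabla g_i$ is a gradient: each of its components is close to a difference quotient of the smoother function $g_i$. The resulting bound is $\cO((\sum_j\E\|Z_j\|^{\bar\alpha})^{2/\bar\alpha})$ in every dimension (Lemma~\ref{lem:lindeberg}).

The noises of successive stages are not independent, since their laws depend on earlier queries. Algorithm~\ref{alg:hyper} is arranged so that $r_t$ consists mostly of noise from the latest stage.

\subsubsection{Lower bound}
The hard objective is a chain of links that must be discovered in order. In the main construction, the hypergradient along the next link passes through blocks $1,\dots,k$ of lower-level variables, whose coordinates are private to each agent. The oracle reveals these coordinates rarely and one at a time, so an agent can probe the blocks only with sparse vectors.

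Consecutive blocks are coupled by the product of their normalized sums. A sparse unit probe in a block of size $M$ would produce a response of about $M^{-1/2}$. Lemma~\ref{lem:mask} modifies the product so that this response drops to about $M^{-1}$, while the Hessian stays Lipschitz and the hypergradient is unchanged. A weaker response can be hidden in a larger block. The block sizes can thus grow doubly exponentially, and after $k\approx\log\log n$ blocks the response is too weak for all $n$ agents together to detect. The true hypergradient loses only a constant factor per block.

\section{Conclusion}
For polynomially many agents on a well-connected network, we have determined the dimension-free round complexity of Hessian-free personalized DSBO up to logarithms, for every noise moment $\alpha\ge2$. Open questions include the dependence on $L/\mu$, the complexity in low dimension, and the effect of additional smoothness.

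\begin{thebibliography}{99}\small
\bibitem[Arjevani et~al.(2020)]{arjevani2020} Y.~Arjevani, Y.~Carmon, J.~Duchi, D.~Foster, A.~Sekhari, and K.~Sridharan. Second-order information in non-convex stochastic optimization: Power and limitations. COLT, 2020.
\bibitem[Arjevani et~al.(2023)]{arjevani2023} Y.~Arjevani, Y.~Carmon, J.~Duchi, D.~Foster, N.~Srebro, and B.~Woodworth. Lower bounds for non-convex stochastic optimization. \emph{Mathematical Programming}, 2023.
\bibitem[Carmon et~al.(2020)]{carmon2020} Y.~Carmon, J.~Duchi, O.~Hinder, and A.~Sidford. Lower bounds for finding stationary points I. \emph{Mathematical Programming}, 2020.
\bibitem[Chen et~al.(2022)]{chen2022} X.~Chen, M.~Huang, and S.~Ma. Decentralized bilevel optimization. arXiv:2206.05670, 2022.
\bibitem[Chen et~al.(2023)]{chen2023} X.~Chen, M.~Huang, S.~Ma, and K.~Balasubramanian. Decentralized stochastic bilevel optimization with improved per-iteration complexity. ICML, 2023. arXiv:2210.12839.
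\bibitem[Chen et~al.(2025)]{chen2025} L.~Chen, Y.~Ma, and J.~Zhang. Near-optimal nonconvex-strongly-convex bilevel optimization with fully first-order oracles. \emph{JMLR}, 2025.
\bibitem[Ghadimi and Wang(2018)]{ghadimi2018} S.~Ghadimi and M.~Wang. Approximation methods for bilevel programming. arXiv:1802.02246, 2018.
\bibitem[Gu et~al.(2026)]{gu2026} Z.~Gu, Q.~Wu, and J.~Yang. An $\Omega(\kappa_y^8\epsilon^{-6})$ lower bound for stochastic NC-SC bilevel optimization with first-order oracles. arXiv:2609.21905, 2026.
\bibitem[Hu et~al.(2023)]{hu2023} Q.~Hu, Z.-H.~Qiu, Z.~Guo, L.~Zhang, and T.~Yang. Blockwise stochastic variance-reduced methods with parallel speedup for multi-block bilevel optimization. ICML, 2023.
\bibitem[Kong et~al.(2024)]{kong2024} B.~Kong, S.~Zhu, S.~Lu, X.~Huang, and K.~Yuan. Decentralized bilevel optimization: A perspective from transient iteration complexity. Preprint, 2024.
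\bibitem[Kwon et~al.(2023)]{kwon2023} J.~Kwon, D.~Kwon, S.~Wright, and R.~Nowak. A fully first-order method for stochastic bilevel optimization. ICML, 2023.
\bibitem[Kwon et~al.(2024)]{kwon2024} J.~Kwon, D.~Kwon, and H.~Lyu. On the complexity of first-order methods in stochastic bilevel optimization. ICML, 2024.
\bibitem[Li et~al.(2023)]{li2023} J.~Li, F.~Huang, and H.~Huang. Communication-efficient federated bilevel optimization with global and local lower level problems. NeurIPS, 2023.
\bibitem[Lu et~al.(2022)]{lu2022} S.~Lu, X.~Cui, M.~Squillante, B.~Kingsbury, and L.~Horesh. Decentralized bilevel optimization for personalized client learning. ICASSP, 2022.
\bibitem[Niu et~al.(2023)]{niu2023} Y.~Niu, J.~Xu, Y.~Sun, Y.~Huang, and L.~Chai. Distributed stochastic bilevel optimization: Improved complexity and heterogeneity analysis. arXiv:2312.14690, 2023.
\bibitem[Pan and Yang(2026)]{pan2026} L.~Pan and J.~Yang. Optimal stochastic bilevel optimization with first-order oracles. arXiv:2610.01843, 2026.
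\bibitem[Pinelis(1994)]{pinelis1994} I.~Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Annals of Probability}, 1994.
\bibitem[Scaman et~al.(2017)]{scaman2017} K.~Scaman, F.~Bach, S.~Bubeck, Y.~T.~Lee, and L.~Massouli\'e. Optimal algorithms for smooth and strongly convex distributed optimization in networks. ICML, 2017.
\bibitem[Tran and Cutkosky(2022)]{tran2022} H.~Tran and A.~Cutkosky. Better SGD using second-order momentum. NeurIPS, 2022.
\bibitem[Tyurin(2025)]{tyurin2025} A.~Tyurin. Proving the limited scalability of centralized distributed optimization via a new lower bound construction. arXiv:2506.23836, 2025.
\bibitem[Wang et~al.(2024)]{wang2024} X.~Wang, X.~Chen, S.~Ma, and T.~Zhang. Fully first-order methods for decentralized bilevel optimization. Preprint, 2024.
\bibitem[Yang et~al.(2022)]{yang2022} S.~Yang, X.~Zhang, and M.~Wang. Decentralized gossip-based stochastic bilevel optimization over communication networks. NeurIPS, 2022.
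\bibitem[Yang et~al.(2023)]{yang2023} Y.~Yang, P.~Xiao, and K.~Ji. Achieving $\cO(\epsilon^{-1.5})$ complexity in Hessian/Jacobian-free stochastic bilevel optimization. NeurIPS, 2023.
\bibitem[Zhang et~al.(2020)]{zhang2020} J.~Zhang, S.~P.~Karimireddy, A.~Veit, S.~Kim, S.~Reddi, S.~Kumar, and S.~Sra. Why are adaptive methods good for attention models? NeurIPS, 2020.
\bibitem[Zhang et~al.(2026)]{zhang2026} H.~Zhang, W.~Wu, C.~Zhang, Y.~Li, C.~Zheng, C.~Fang, H.~Li, and Z.~Lin. Closing the accuracy gap in stochastic first-order bilevel optimization. arXiv:2610.03633, 2026.
\end{thebibliography}

\appendix
\section{Analysis}
Sections~\ref{app:est} and~\ref{app:upper} prove the upper bound. There $C$ denotes constants depending only on the problem constants, and we assume $\alpha\le3$, since Assumption~\ref{as:noise} for $\alpha$ implies it for $\bar\alpha$. Sections~\ref{app:chain}--\ref{app:lower} prove the lower bound. There $C$ denotes absolute constants, and the notation is independent of the upper bound.

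\subsection{The hypergradient estimator}\label{app:est}
\begin{lemma}\label{lem:lindeberg}
Let $g$ have an $L$-Lipschitz Hessian and let $\alpha\in[2,3]$. Let $Z=\sum_jZ_j$ be a finite sum of independent centered random vectors, and suppose $\delta=(\sum_j\E\|Z_j\|^\alpha)^{1/\alpha}$ is finite. Then for every $w$,
\[
\|\E\nabla g(w+Z)-\E\nabla g(w-Z)\|\le3L\delta^2 .
\]
\end{lemma}
\begin{proof}
We may assume $\delta>0$. Fix a unit vector $u$ and set
\[
\varphi(z)=\frac{g(w+z+\delta u)-g(w+z-\delta u)}{2\delta}.
\]
Taylor's theorem gives $|\varphi(z)-\langle u,\nabla g(w+z)\rangle|\le L\delta^2/6$. The Hessian of $\varphi$ has norm at most $L$ and is $(L/\delta)$-Lipschitz. Hence
\[
\|\nabla^2\varphi(z+e)-\nabla^2\varphi(z)\|\le L\min\{2,\|e\|/\delta\}\le2L(\|e\|/\delta)^{\alpha-2}.
\]
So the second-order expansion of $\varphi(z+e)$ about $z$ has error at most $L\delta^{2-\alpha}\|e\|^\alpha$.

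Replace $Z_j$ by $-Z_j$ one index at a time, and expand about the sum of the other terms. The linear terms have mean zero and the quadratic terms coincide. Each replacement therefore changes $\E\varphi$ by at most $2L\delta^{2-\alpha}\E\|Z_j\|^\alpha$. Summing gives $|\E\varphi(Z)-\E\varphi(-Z)|\le2L\delta^2$. Add the two approximation errors and maximize over $u$.
\end{proof}

Now fix $i$ and $(x,y)$. Write $H=\nabla_y^2g_i(x,y)$ and $J=\nabla^2_{xy}g_i(x,y)$, and let
\[
D(v)=\tfrac12[\nabla g_i(x,y+v)-\nabla g_i(x,y-v)],\qquad R(v)=D(v)-(Jv,Hv).
\]
The map $R$ is $2L$-Lipschitz. Its Jacobian is $L$-Lipschitz and vanishes at $0$. Hence $\|R(v)\|\le L\|v\|^2/2$, and for independent random vectors $Z,Y$,
\begin{equation}\label{eq:perturb}
\|\E R(Z+Y)-\E R(Z)\|\le L\,\E\|Z\|\,\|\E Y\|+\tfrac L2\E\|Y\|^2 .
\end{equation}
Independent centered vectors satisfy $\|\sum_jZ_j\|_\La^2\le C\sum_j\|Z_j\|_\La^2$ for $\alpha\in[2,3]$, with $C$ independent of the dimension. This follows from the Marcinkiewicz--Zygmund inequality in Hilbert space; see \citet{pinelis1994}. So the error of a batch has $L^\alpha$ norm at most $C\nu$. Since $\nu/h=\sqrt h$, for fixed $v$ we get
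\begin{equation}\label{eq:Hhat}
\|\E\widehat H(v)-Hv\|\le Ch\|v\|,\qquad \|\widehat H(v)-Hv\|_\La\le C\sqrt h\,\|v\|.
\end{equation}
We also use
\begin{equation}\label{eq:scales}
\lambda\le\nu\le h,\qquad h\nu^2=B^{-4/3}\le\lambda^2,\qquad \nu^\alpha\le\lambda^2 .
\end{equation}
These follow from $\alpha\ge2$, from $\alpha\le3$, and from $(\alpha-2)^2\ge0$, respectively.

\begin{lemma}\label{lem:solve}
For $B$ large enough, $z=\Solve(v)$ satisfies
\[
\|z-H^{-1}v\|_\La\le C\sqrt h\,\|v\|,\qquad \|\E z-H^{-1}v\|\le Ch\|v\|.
\]
\end{lemma}
\begin{proof}
Let $z^j$ be the $j$th iterate and $e^j=z^j-H^{-1}v$. Then
\[
e^{j+1}=(I-H/L)e^j-(\widehat H(z^j)-Hz^j)/L .
\]
By \eqref{eq:Hhat}, $\|e^{j+1}\|_\La\le(1-\mu/L+C\sqrt h)\|e^j\|_\La+C\sqrt h\|v\|$. For large $B$ the factor is at most $1-\mu/(2L)$. This gives the first claim, and also $\|z^j\|_\La\le C\|v\|$ for all $j$. Taking expectations in the recursion gives $\|\E e^{j+1}\|\le(1-\mu/L)\|\E e^j\|+Ch\|v\|$, which proves the second.
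\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:est}]
The number of calls is clear. Let $\tau$ be the value of $t$ when the loop stops. Set $a_t=r_t=0$ for $t>\tau$, and let $s_t=\|a_t\|+\|r_t\|$. For $t<\tau$ define
\begin{align*}
e_t&=d_t-\big(J(z_t+z_t'),\,H(z_t+z_t')\big),\\
Z_t&=-2H^{-1}\big(d_t-D(z_t)-D(z_t')\big)^y,\\
Y_t&=2H^{-1}\big(b_t-H(z_t+z_t')-R^y(z_t)-R^y(z_t')\big).
\end{align*}
For $t\ge\tau$ set these vectors, and $z_t,z_t'$, to zero. Then $H^{-1}r_{t+1}=Z_t+Y_t$.

\emph{Step 1: an identity.} Since $a_{t+1}+r_{t+1}=2(a_t+r_t-d_t^y)$, we have
\[
\sum_{t<\tau}2^{-t}d_t^y=\lambda\phi^y-2^{-\tau}(a_\tau+r_\tau).
\]
Let $M=JH^{-1}$. Then $d_t^x-Md_t^y=e_t^x-Me_t^y$, and therefore
\begin{equation}\label{eq:identity}
u=\phi^x-M\phi^y+\frac1\lambda\Big[2^{-\tau}M(a_\tau+r_\tau)-\sum_t2^{-t}(e_t^x-Me_t^y)\Big].
\end{equation}
The vector $\phi^x-M\phi^y$ has mean $\bar\nabla f_i(x,y)$ and variance at most $C\nu^2$. It remains to show that the bracket has $L^2$ norm at most $C\nu$ and mean of norm at most $C\lambda^2$.

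\emph{Step 2: moments.} Condition on the history before stage $t$, on the event $t<\tau$. By Lemma~\ref{lem:solve} and \eqref{eq:Hhat}, the conditional $L^\alpha$ norm of $a_{t+1}$ is at most $C\sqrt h\,s_t$. Also
\[
\|R(z_t)\|\le\|R(H^{-1}a_t)\|+2L\|z_t-H^{-1}a_t\|,
\]
and likewise for $z_t'$. So the conditional $L^\alpha$ norm of $Y_t$ is at most $C(s_t^2+\sqrt h\,s_t)$. That of $Z_t$ is at most $C\nu$. As $s_t\le c_0$ on this event,
\[
\|s_{t+1}\|_\La\le C(c_0+\sqrt h)\|s_t\|_\La+C\nu,
\]
with $C$ independent of $c_0$. Fix $c_0\le1$ and $B_0$ so that the factor is at most $1/2$. Since $\|s_0\|_\La\le C\lambda$, we obtain $\|s_t\|_\La\le C\nu$ for all $t$.

We have $s_t^4\le s_t^\alpha$ when $t<\tau$. With \eqref{eq:scales}, the preceding bounds give
\begin{equation}\label{eq:small}
\E\|a_t\|^2\le C\lambda^2,\qquad \E\|Y_t\|^2\le C(\nu^\alpha+h\nu^2)\le C\lambda^2,\qquad \E[s_t\one_{s_t>c_0}]\le C\nu^\alpha\le C\lambda^2 .
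\end{equation}
Since $R$ is Lipschitz, $\|e_t\|_{L^2}\le C\nu$. So the bracket in \eqref{eq:identity} has $L^2$ norm at most $C\nu$.

\emph{Step 3: bias.} Either $2^{-\tau}\le1/B$ or $s_\tau>c_0$. Hence $\E[2^{-\tau}s_\tau]\le C\nu/B+C\lambda^2\le C\lambda^2$.

Next, $\E e_t=\E R(z_t)+\E R(z_t')$. The first term has norm at most $C\E\|a_t\|^2\le C\lambda^2$. For the second, let $t<\lceil\log_2B\rceil$. On the event $t<\tau$, apply \eqref{eq:perturb} conditionally, with $Z=H^{-1}r_t$ and $Y=z_t'-H^{-1}r_t$. On the event $t=\tau$ we have $s_t>c_0$. By Lemma~\ref{lem:solve},
\[
\|\E R(z_t')-\E R(H^{-1}r_t)\|\le Ch\,\E s_t^2+C\,\E[s_t\one_{s_t>c_0}]\le C\lambda^2 .
\]
As $r_0=0$, it suffices to prove $\|\E R(Z_t+Y_t)\|\le C\lambda^2$ for all $t$.

Let $\E'$ denote expectation given the history up to and including $z_t,z_t'$. Given this history, $Z_t$ and $Y_t$ are independent, because $d_t$ and $b_t$ use different samples. Moreover $Z_t$ is a sum of $4B$ independent centered vectors, each with $L^\alpha$ norm at most $C/B$. Lemma~\ref{lem:lindeberg} gives
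\[
\|\E'R(Z_t)\|=\|\E'D(Z_t)\|\le C(B^{1-\alpha})^{2/\alpha}=C\lambda^2 .
\]
Also $\E'\|Z_t\|\le C\nu$. By \eqref{eq:Hhat},
\[
\|\E'Y_t\|\le C\big(h\|z_t+z_t'\|+\|z_t\|^2+\|z_t'\|^2\big),
\]
and the right side has expectation at most $Ch\nu$. Now \eqref{eq:perturb} and \eqref{eq:small} give
\[
\|\E R(Z_t+Y_t)\|\le C(\lambda^2+h\nu^2+\lambda^2)\le C\lambda^2 .\qedhere
\]
\end{proof}

\subsection{Convergence of Algorithm~\ref{alg:main}}\label{app:upper}
\begin{lemma}\label{lem:track}
There are constants $A\ge1$ and $C$, independent of $\eta$, such that if $\beta=Ah\le1/2$, then for each $i$,
\[
\sum_{k<K}\E\|y_{i,k}-y_i^*(x_{i,k})\|^2\le C\Big(1+K\lambda^2+\sum_{k<K}\E\|x_{i,k+1}-x_{i,k}\|^2\Big).
\]
\end{lemma}
\begin{proof}
Drop the index $i$. Let $q_k=\nabla_yg(w_k)$, $e_k=v_k-q_k$ and $\delta_k=w_{k+1}-w_k$. Let $\mathcal Q$, $\mathcal E$ and $\mathcal X$ be the sums over $k<K$ of $\E\|q_k\|^2$, $\E\|e_k\|^2$ and $\E\|x_{k+1}-x_k\|^2$.

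We have $\nabla_yg(x_k,y_{k+1})=q_k-\bar H(q_k+e_k)/L$ for a matrix with $\mu I\preceq\bar H\preceq LI$. Hence
\[
\|q_{k+1}\|\le(1-\mu/L)\|q_k\|+\|e_k\|+L\|x_{k+1}-x_k\| .
\]
Square, apply Young's inequality and sum, using $\|q_0\|\le L\Delta$. This gives $\mathcal Q\le C(1+\mathcal E+\mathcal X)$. Since $y_{k+1}-y_k=-(q_k+e_k)/L$, it follows that
\[
\sum_{k<K}\E\|\delta_k\|^2\le C_1(1+\mathcal E+\mathcal X).
\]

The uniform variables $\theta_j$ average the Hessian along the segment from $w_k$ to $w_{k+1}$. Given $w_{k+1}$ and the past, $\widehat G(w_k,\delta_k)$ therefore estimates $q_{k+1}-q_k$ with bias at most $Lh\|\delta_k\|/2$. Its variance is at most $(L^2+\sigma^2/h^2)\|\delta_k\|^2/B\le Ch\|\delta_k\|^2$. Using $(1-\beta)^2\|e+b\|^2\le(1-\beta)\|e\|^2+\|b\|^2/\beta$ and $\beta\ge h$, we get
\[
\E\|e_{k+1}\|^2\le(1-\beta)\E\|e_k\|^2+C_2h\,\E\|\delta_k\|^2+\beta^2\sigma^2/B .
\]
Here $C_1$ and $C_2$ do not depend on $A$. Summing and dividing by $\beta$,
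\[
\mathcal E\le\frac{\sigma^2}{\beta B}+\frac{C_1C_2}{A}(1+\mathcal E+\mathcal X)+A\sigma^2KB^{-4/3}.
\]
Take $A=\max\{1,2C_1C_2\}$. By \eqref{eq:scales}, $\mathcal E$ and $\mathcal Q$ are then at most $C(1+K\lambda^2+\mathcal X)$. Finally, $\|y_k-y^*(x_k)\|\le\|q_k\|/\mu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Assume $\eta\le1$ and $B\ge\max\{2,8A^3\}$. Theorem~\ref{thm:est} and Lemma~\ref{lem:hyper} give $\E\|u_{i,k}\|^2\le CB^{1/3}$. The consensus error $\zeta_k=(\frac1n\sum_i\E\|x_{i,k}-\bar x_k\|^2)^{1/2}$ therefore satisfies $\zeta_0=0$ and $\zeta_{k+1}\le(\zeta_k+CB^{1/6})/B$. Hence $\zeta_k^2\le CB^{-5/3}\le C\lambda^2$. Since $\bar x_{k+1}=\bar x_k-\eta\bar u_k$,
\[
\frac1n\sum_i\E\|x_{i,k+1}-x_{i,k}\|^2\le\eta^2\E\|\bar u_k\|^2+C\lambda^2 .
\]
Let $V=\lambda^2+1/(nm\lambda^2B)$. Given the past, the $nm$ runs of Algorithm~\ref{alg:hyper} in iteration $k$ are independent. By Theorem~\ref{thm:est} and Lemma~\ref{lem:hyper},
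\[
\E\|\bar u_k-\nabla\Phi(\bar x_k)\|^2\le C\Big(V+\frac1n\sum_i\E\|y_{i,k}-y_i^*(x_{i,k})\|^2\Big).
\]
Lemma~\ref{lem:track} now gives a constant $C_3$, independent of $\eta$, with
\begin{equation}\label{eq:err}
\sum_{k<K}\E\|\bar u_k-\nabla\Phi(\bar x_k)\|^2\le C_3\Big(1+KV+\eta^2\sum_{k<K}\E\|\bar u_k\|^2\Big).
\end{equation}
If $\nabla\Phi$ is $L_\Phi$-Lipschitz and $\eta\le1/(2L_\Phi)$, then
\[
\Phi(\bar x_{k+1})\le\Phi(\bar x_k)-\frac\eta2\|\nabla\Phi(\bar x_k)\|^2-\frac\eta4\|\bar u_k\|^2+\frac\eta2\|\bar u_k-\nabla\Phi(\bar x_k)\|^2 .
\]
Choose $\eta$ so that also $C_3\eta^2\le1/2$. Summing over $k$ and inserting \eqref{eq:err} proves \eqref{eq:rate}.

To reach accuracy $\epsilon$, take $K=\Theta(1/\epsilon)$ and $B=\Theta(\epsilon^{-(\gamma-1)})$, so that $\lambda^2=\Theta(\epsilon)$. Take $m=\lceil\Theta(1/(n\epsilon^2B))\rceil$. Each iteration uses $\cO(mB\log^2B+\log B/\sqrt{1-\rho})$ rounds, which gives the stated total.
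\end{proof}

\subsection{A chain of hidden links}\label{app:chain}
Fix two smooth functions on $\R$.
\begin{itemize}
\item The clip $\psi$ is odd, equals the identity on $[-1,1]$, is constant on $[2,\infty)$, and satisfies $0\le\psi'\le1$. Thus $|\psi|\le2$.
\item The cutoff $\chi$ is nonincreasing, equals $1$ on $(-\infty,1]$, and equals $0$ on $[2,\infty)$.
\end{itemize}
We use two elementary facts throughout. If a fixed smooth $\varphi$ is constant for large arguments, then the derivatives of $v\mapsto\varphi(\|v\|^2)$ are bounded independently of the dimension. If the terms of a sum depend on disjoint sets of variables, then its second and third derivatives are bounded by the largest corresponding bound for one term.

Let $0<\delta\le\ell\le1$ and $T=\lceil1/(\delta\ell)\rceil$. Choose $k\ge0$ and block sizes $M_0,\dots,M_k$, and put $e_l=\one/\sqrt{M_l}\in\R^{M_l}$. We work with $w=(t,s)$, where
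\[
t=(t_1,\dots,t_T),\quad t_j\in\R^{M_0},\qquad s=\big(s_0,(s_{j,l})_{1\le j\le T,\,1\le l\le k}\big),\quad s_0\in\R,\quad s_{j,l}\in\R^{M_l}.
\]
\emph{Link} $j$ consists of $t_j,s_{j,1},\dots,s_{j,k}$. With $d_0=0$, define
\[
d_j=\|t_j/\ell-e_0\|^2,\qquad \omega_j=\chi(16d_{j-1}),\qquad \Psi(d)=16\big(2-\psi(d/4)\big),
\]
\[
F(t)=-\delta\ell\sum_{j=1}^T\omega_j\Psi(d_j).
\]
For $d\ge0$ we have $0\le\Psi\le32$ and $-4\le\Psi'\le0$, with $\Psi'=-4$ on $[0,4]$. Separating even and odd $j$ shows that $\|\nabla^2F\|\le C$ and $\|\nabla F\|\le C_F\delta\sqrt T\le C$, for an absolute constant $C_F$. Also $-64\le F\le0$. We will need the following observations.
\begin{enumerate}
\item[(O1)] If at least half the coordinates of $t_j$ vanish, then $d_j\ge1/2$, so $\omega_{j+1}=0$ nearby.
\item[(O2)] If $t_j=0$, then $\nabla_{t_j}F=-8\delta\omega_je_0$.
\item[(O3)] On the support of $\omega_{j+1}$, for $j\ge1$, we have $\|t_j\|\ge(1-8^{-1/2})\ell>\ell/2$.
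\end{enumerate}

Fix integers $b\ge0$, $0\le b_0\le M_0/2$ and $B\ge1$, and probabilities $\pi,\pi_0\in(0,1]$. We say that $w$ is \emph{stuck at} $j\le T$ if all links after $j$ are zero, $t_j$ has at most $b_0$ nonzero coordinates, and each $s_{j,l}$ has at most $b$. The zero coordinates of $w$ in links $j,\dots,T$ are then called \emph{idle}.

\begin{defi}
Smooth functions $Q(t,s)$ and $P(t,s)$ form a \emph{hard pair} if the following hold, where $N$ is the dimension of $w$.
\begin{enumerate}
\item[(H1)] $\|\nabla Q\|,\|\nabla^2Q\|,\|\nabla^3P\|\le C$, \ $\|\nabla^2P\|\le1/4$, and $\|\nabla P\|\le CN$.
\item[(H2)] The minimizer $s^*(t)$ of $\frac12\|s\|^2+P(t,s)$ satisfies $Q(t,s^*(t))=F(t)$ and $\|s^*(0)\|\le1$.
\item[(H3)] Suppose $w$ is stuck at $j$. Then $\nabla Q(w)$ vanishes on all idle coordinates, and $\nabla P(w)$ vanishes on all links after $j$. For an idle coordinate $a$ of link $j$,
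\[
|\partial_aP(w)|\le\frac{C\pi_0^{1-1/\alpha}}{M_0}\ \text{ if $a$ is in }t_j,\qquad
|\partial_aP(w)|\le\frac{C\pi^{1-1/\alpha}}{kM_l}\ \text{ if $a$ is in }s_{j,l}.
\]
\item[(H4)] $n\Pr[\Bin(B-1,\pi)>b]+\Pr[\Bin(n(B-1),\pi_0)>b_0]\le1/4$.
\end{enumerate}
\end{defi}

\begin{lemma}\label{lem:transfer}
Suppose a hard pair exists. For every randomized algorithm with at most $TB/2$ rounds, there is an instance on which $\|\nabla\Phi(\hat x)\|\ge\delta$ with probability at least $1/4$. It satisfies Assumptions~\ref{as:smooth} and~\ref{as:noise} with $\mu=1/2$ and $L,\sigma,\Delta\le C$. Its dimensions are polynomial in $n,N,B,1/\ell$, and all its agents have the same hyper-objective.
\end{lemma}
\begin{proof}
\emph{Step 1: the functions.} Let $R_1=\ell(C_F\sqrt T+1)$, and let $R_2\ge R_1$ be a large constant multiple of $N$. Define
\[
\Pi(x)=R_2\,\psi(\|x\|/R_2)\,x/\|x\| .
\]
This map is the identity on the ball of radius $R_2$, and $\|\Pi\|\le2R_2$. Its first three derivatives are bounded by $1$, $C/R_2$ and $C/R_2^2$. Let $\mathcal H(x)$ equal $\|x\|^2/2$ for $\|x\|\le R_1$, and $R_1\|x\|-R_1^2/2$ otherwise.

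Take $p=q$ large. Assign distinct, uniformly random \emph{positions} in $\{1,\dots,p\}$ to the coordinates of $t$. Independently for each agent, do the same for the coordinates of $s$. Let $w_i(x,y)=(t,s)$ be read from $\Pi(x)$ and $\Pi(y)$ at these positions. Set
\[
f_i(x,y)=\frac\delta\ell\mathcal H(x)+Q(w_i(x,y)),\qquad g_i(x,y)=\frac12\|y\|^2+P(w_i(x,y)).
\]
By (H1) and the chain rule, the Lipschitz conditions hold with an absolute $L$. The Hessian of $P\circ w_i$ has norm at most $1/4+CN/R_2\le1/2$, so $\mu=1/2$ is valid.

Since $\|s^*(t)\|\le\sup\|\nabla P\|<R_2$, placing $s^*(t)$ at the positions of agent $i$, with zeros elsewhere, gives a stationary point of $g_i(x,\cdot)$. This point is $y_i^*(x)$. By (H2), every agent has the hyper-objective $\Phi(x)=(\delta/\ell)\mathcal H(x)+F(t)$, and $\Delta=64$ is valid.

\emph{Step 2: if $d_T>1/16$, then $\|\nabla\Phi(x)\|\ge\delta$.} For $\|x\|\ge R_1$ we have $\|\nabla\Phi(x)\|\ge\delta R_1/\ell-C_F\delta\sqrt T=\delta$. Otherwise $\Pi$ is the identity near $x$. Let $j$ be the first index with $d_j>1/16$, so that $\omega_j=1$. At the positions of $t_j$, the gradient of $\Phi$ equals
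\[
\delta\big[e_0+(1+2\kappa)(t_j/\ell-e_0)\big],\qquad \kappa=-\Psi'(d_j)-16\chi'(16d_j)\Psi(d_{j+1}),
\]
where the last term is omitted if $j=T$. We have $\kappa\ge0$, and $\kappa\ge4$ if $d_j\le4$. In both cases $(1+2\kappa)\sqrt{d_j}\ge2$, so the norm is at least $\delta$.

\emph{Step 3: the oracle.} Let $\pi'=1/(4nTB)$ and $\tau=\pi'\ell/\sqrt N$. A seed consists of independent Bernoulli variables $\zeta,\zeta_0,\zeta'$ with means $\pi,\pi_0,\pi'$, and independent uniform indices $a_l\in\{1,\dots,M_l\}$ for $0\le l\le k$.

At a query $(x,y)$, let $w=w_i(x,y)$. Obtain $\bar w$ from $w$ by zeroing all coordinates of absolute value at most $\tau$. Start from $G=\nabla P(\bar w)$. If $\bar w$ is stuck at some index, take the least such $j$ and change the idle coordinates of link $j$ as follows.
\begin{itemize}
\item In $t_j$, multiply coordinate $a$ by $M_0\zeta_0\one_{a=a_0}/\pi_0$.
\item In $s_{j,l}$, multiply coordinate $a$ by $M_l\zeta\one_{a=a_l}/\pi$.
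\end{itemize}
Then $\E G=\nabla P(\bar w)$. By (H3) and the triangle inequality over blocks, $\|G-\E G\|_\La\le C$. With $\mathsf J$ the Jacobian of $w_i$ at $(x,y)$, the oracle returns
\begin{align*}
\nabla f_i(x,y;\xi)&=\big(\tfrac\delta\ell\nabla\mathcal H(x),0\big)+\mathsf J^\top\Big[\nabla Q(\bar w)+\tfrac{\zeta'}{\pi'}\big(\nabla Q(w)-\nabla Q(\bar w)\big)\Big],\\
\nabla g_i(x,y;\xi)&=(0,y)+\mathsf J^\top\Big[G+\tfrac{\zeta'}{\pi'}\big(\nabla P(w)-\nabla P(\bar w)\big)\Big].
\end{align*}
Both are unbiased. Since $\|\mathsf J\|\le1$ and $\|w-\bar w\|\le\pi'$, Assumption~\ref{as:noise} holds with $\sigma\le C$.

\emph{Step 4: phases.} Draw a seed for every agent and every round in advance, and divide time into phases. A phase ends after the first round at which one of three things has happened: it has lasted $B$ rounds; one agent has drawn $\zeta=1$ more than $b$ times in it; or all agents together have drawn $\zeta_0=1$ more than $b_0$ times in it.

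By (H4), a phase is shorter than $B$ with probability at most $1/4$. By Markov's inequality, with probability at least $1/2$ more than half of the first $T$ phases have length $B$. In that case phase $T$ has not ended when the algorithm stops. The probability that $\zeta'=1$ occurs in the first $TB/2$ rounds is at most $1/8$. Call the seeds \emph{good} if phase $T$ has not ended and $\zeta'=1$ has not occurred in these rounds. This has probability at least $3/8$.

We declare coordinates \emph{exposed} by the following rules.
\begin{itemize}
\item Every agent's $s_0$ is exposed at the start.
\item After a round of phase $j$ in which an agent draws $\zeta_0=1$, coordinate $a_0$ of $t_j$ is exposed. If it draws $\zeta=1$, coordinate $a_l$ of its own $s_{j,l}$ is exposed for each $l$.
\item When phase $j$ ends, all of link $j$ is exposed for all agents.
\end{itemize}
This schedule depends only on the seeds.

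\emph{Step 5: unexposed positions are not found.} Fix good seeds and the algorithm's randomness. In an \emph{ideal run}, the oracle also zeroes all unexposed coordinates when forming $\bar w$. During phase $j$, the vector $\bar w$ is then stuck at $j$.

If $j$ is the least index at which $\bar w$ is stuck, then (H3) and the definition of $G$ show that $\nabla Q(\bar w)$ and $G$ are supported on coordinates exposed by the end of the round. If $\bar w$ is stuck at a smaller index, both vectors vanish on links $j,\dots,T$, and the same conclusion holds. The row of $\mathsf J$ belonging to a coordinate depends only on the query and on that coordinate's position. By induction, each ideal query, and the ideal output, is a function of the positions exposed before it is chosen.

Given those positions, the position of an unexposed coordinate is uniform on at least $p-N$ values. A vector $\Pi(x)$ or $\Pi(y)$ has at most $4R_2^2/\tau^2$ entries exceeding $\tau$ in absolute value. So the probability that some unexposed coordinate exceeds $\tau$ in absolute value, at an ideal query or at the ideal output, is at most
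\[
(nTB+1)\,N\,\frac{4R_2^2}{\tau^2(p-N)} .
\]
This is at most $1/8$ for a polynomially large $p$. Outside this event, the real and ideal runs coincide, by induction on the round.

At the end, at most $b_0\le M_0/2$ coordinates of $t_T$ are exposed. The others have absolute value at most $\tau\le\ell/(2\sqrt{M_0})$ at the output, so $d_T\ge1/8$. By Step 2, $\|\nabla\Phi(\hat x)\|\ge\delta$ with probability at least $3/8-1/8=1/4$. By averaging, this holds for some fixed choice of positions.
\end{proof}

\subsection{A product that hides from sparse probes}
\begin{lemma}\label{lem:mask}
Let $b\ge1$ and $M'\ge M\ge8b^2$ be integers, and let $e=\one/\sqrt M$ and $e'=\one/\sqrt{M'}$. There is a smooth $\Gamma:\R^M\times\R^{M'}\to\R$ with the following properties.
\begin{enumerate}
\item[(i)] $\|\nabla^m\Gamma\|\le C$ for $m=1,2,3$.
\item[(ii)] $\nabla\Gamma(\beta e,\beta'e')=(\beta'e,\beta e')$ whenever $|\beta|,|\beta'|\le1$.
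\item[(iii)] If $v$ and $v'$ each have at most $b$ nonzero coordinates, then
\[
\|\nabla_v\Gamma(v,v')\|_\infty\le\frac{4b^2}{M\sqrt M},\qquad \|\nabla_{v'}\Gamma(v,v')\|_\infty\le\frac{4b^2}{M\sqrt{M'}} .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
For $r>0$ define the clipped sums
\[
S_r(v)=\frac1{\sqrt M}\sum_ar\psi(v_a/r),\qquad S_r'(v')=\frac1{\sqrt{M'}}\sum_ar\psi(v_a'/r).
\]
Let $\varphi(z)=1-\chi(8z^2)$, which equals $1$ for $|z|\ge1/2$. Put
\[
\mathcal N=\sum_a\varphi(v_a)+\sum_a\varphi(v_a'),\qquad
\Theta=\chi\Big(\frac{\mathcal N}{2b}\Big)\,\chi\big(S_1^2+S_1'^2\big),\qquad
E=\Theta\cdot\big(S_1S_1'-S_{1/2}S_{1/2}'\big).
\]
Choose the integer $I\ge1$ for which $r_0=2^{-I}$ lies in $(b/\sqrt M,\,2b/\sqrt M]$, and define
\[
\Gamma(v,v')=\psi(S_1(v))\,\psi(S_1'(v'))-\sum_{i=0}^{I-1}4^{-i}E(2^iv,2^iv').
\]

(i) The derivatives of orders $1$ to $3$ of $S_1,S_{1/2},S_1',S_{1/2}'$ are bounded by $C$ everywhere. This handles the first term of $\Gamma$.

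On the support of $\Theta$ we have $\mathcal N\le4b$, so at most $4b$ coordinates have absolute value at least $1/2$. The function $\psi(z)-\psi(2z)/2$ vanishes on $[-1/2,1/2]$. So on this support, $S_1-S_{1/2}$ and $S_1'-S_{1/2}'$ are at most $Cb/\sqrt M$, together with their first three derivatives. All four clipped sums are bounded by $C$ there.

Since $\varphi\ge0$ has a bounded second derivative, $\varphi'^2\le C\varphi$. Thus $\|\nabla\mathcal N\|^2\le C\mathcal N\le Cb$ on the support. The higher derivatives of $\mathcal N$ are diagonal and bounded. So $\Theta$ has bounded derivatives. Writing
\[
S_1S_1'-S_{1/2}S_{1/2}'=(S_1-S_{1/2})S_1'+S_{1/2}(S_1'-S_{1/2}'),
\]
we get $\|\nabla^mE\|\le Cr_0$ for $m\le3$. The $m$th derivative of the sum in $\Gamma$ is therefore at most $Cr_0\sum_{i<I}2^{i(m-2)}\le C$.

(ii) Consider a point whose entries are constant within each block. If one of the two values has absolute value at least $1/2$, then $\mathcal N\ge M>4b$, and $\Theta=0$ nearby. Otherwise the second factor of $E$ vanishes nearby. So $E=0$ near every such point. At $(\beta e,\beta'e')$ only the first term of $\Gamma$ contributes, and both of its clips act as the identity to first order.

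(iii) At any rescaling of $(v,v')$ we have $\mathcal N\le2b$ and $S_1^2+S_1'^2\le8b^2/M\le1$. Hence $\Theta=1$ and $\nabla\Theta=0$ there. With $r=2^{-i}$, the $i$th summand has the same gradient at $(v,v')$ as $S_rS_r'-S_{r/2}S_{r/2}'$. The first term has the same gradient as $S_1S_1'$. The sum telescopes, and
\[
\nabla\Gamma(v,v')=\nabla(S_{r_0}S_{r_0}')(v,v').
\]
Finally, $|S_{r_0}(v)|$ and $|S_{r_0}'(v')|$ are at most $2br_0/\sqrt M\le4b^2/M$. The partial derivatives of $S_{r_0}$ and $S_{r_0}'$ are at most $1/\sqrt M$ and $1/\sqrt{M'}$.
\end{proof}

\subsection{Three hard pairs}\label{app:lower}
The first pair is the main construction. Its difficulty lies in inverting the Hessian.

\begin{lemma}\label{lem:pair1}
There is an absolute constant $C_1$ with the following property. Let $\alpha\in[2,3]$, $b=\lceil\log_28n\rceil$ and $\delta\le b^{-C_1}$. Then there is a hard pair with $TB\ge\delta^{-2\gamma}b^{-3C_1}$, and with $N$ and $B$ polynomial in $n/\delta$.
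\end{lemma}
\begin{proof}
Let $k=\lceil\log_2b\rceil$, $M_0=1$ and $b_0=0$. Let $\theta\le1/2$ be a small absolute constant. Define $U_0=0$, $U_1=1$ and $U_{l+1}=U_l/\theta-U_{l-1}$. This sequence increases, and $U_{k+1}\le\theta^{-k}$. Set
\[
\ell=8\delta U_{k+1},\qquad A=\lceil b^2/\ell^2\rceil,\qquad M_l=A\,2^{2^l}\quad(1\le l\le k+1),
\]
\[
\pi=(kb\ell)^{\alpha/(\alpha-1)},\qquad \pi_0=2^{-b}\pi,\qquad B=\lceil1/\pi\rceil .
\]
Since $\theta^{-k}$ is at most a fixed power of $b$ and $b\ge3$, we can choose $C_1$ so that $kb\ell\le c'\delta b^{C_1}\le c'$, for any prescribed absolute $c'\le1/2$. As $2\gamma=2+\alpha/(\alpha-1)$, this gives
\[
TB\ge\frac1{\delta\ell\pi}\ge\delta^{-2\gamma}b^{-3C_1}.
\]
The sizes are polynomial because $2^{k+1}\le4b$.

Let $\Gamma_l$ be the function of Lemma~\ref{lem:mask} for the sizes $(M_l,M_{l+1})$. Write $s_{j,k+1}=t_je_{k+1}$, where $e_{k+1}=\one/\sqrt{M_{k+1}}$; this is not a new variable. Define
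\[
\Lambda_j=\omega_j\,\chi\Big(\frac8{\ell^2}\sum_{i\ge j}t_i^2\Big),\qquad
\Sigma=\sum_j\Lambda_j\,\psi\big(\langle e_1,s_{j,1}\rangle/\ell\big),
\]
\begin{align*}
P&=-\ell^3\psi(s_0/\ell)\,\Sigma+\tfrac12\ell^4\Sigma^2-\theta\sum_{j=1}^T\sum_{l=1}^k\Gamma_l(s_{j,l},s_{j,l+1}),\\
Q&=F+8\delta\sum_j\Lambda_jt_j-s_0 .
\end{align*}

\emph{(H1).} By (O3) the $\Lambda_j$ have disjoint supports, and $|t_j|\le\ell/2$ on the support of $\Lambda_j$. So $\Sigma$ and $\sum_j\Lambda_jt_j/\ell$ are bounded functions of $w/\ell$ with bounded derivatives. This gives the bounds on $Q$. It also shows that the first two terms of $P$ have $m$th derivative at most $C\ell^{3-m}$. In the double sum, the terms with even $l$ involve disjoint variables, and so do those with odd $l$. Its second and third derivatives are thus at most $C\theta$, and its gradient is at most $CN$. So (H1) holds when $\theta$ and $c'$ are small.

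\emph{(H2).} If all $\Lambda_j$ vanish at $t$, then $s_0^*=0$. Otherwise exactly one $\Lambda_j$ is nonzero, and the other links do not interact with $s_0$ or link $j$ in the minimization over $s$. We claim that the minimizer has
\[
s_{j,l}=\beta_le_l,\qquad \beta_l=t_jU_l/U_{k+1},\qquad s_0=\ell^2\Sigma .
\]
Since $|s_0|\le\ell$, the last equation is the stationarity condition for $s_0$. It also makes the derivative of the first two terms of $P$ with respect to $\Sigma$ vanish. By Lemma~\ref{lem:mask}(ii), stationarity in $s_{j,l}$ then reads $\beta_l=\theta(\beta_{l-1}+\beta_{l+1})$, with $\beta_0=0$ and $\beta_{k+1}=t_j$. This is the recursion for $U_l$, so the claim holds. Consequently
\[
s_0^*=\ell\Lambda_j\beta_1=8\delta\Lambda_jt_j .
\]
In both cases $Q(t,s^*(t))=F(t)$. Also $s^*(0)=0$.

\emph{(H3).} Let $w$ be stuck at $j$, so that $t_i=0$ for $i\ge j$. For such $i$, every $\Lambda_{j'}$ has zero derivative in $t_i$. Moreover $\Lambda_j=\omega_j$, and $\Lambda_i=\omega_i=0$ near $w$ for $i>j$. By (O2), $\partial_{t_i}Q=0$ for all $i\ge j$. The function $Q$ does not depend on the blocks $s_{i,l}$. Since $\nabla\Gamma_l(0,0)=0$, the gradient of $P$ vanishes on the links after $j$.

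Let $a$ be a coordinate of $s_{j,l}$. By Lemma~\ref{lem:mask}(iii), the contributions to $M_l|\partial_aP|$ are at most the following.
\begin{itemize}
\item From $\Gamma_l$: \ $4b^2/\sqrt{M_l}\le4b\ell$.
\item From $\Gamma_{l-1}$, if $l\ge2$: \ $4b^2\sqrt{M_l}/M_{l-1}=4b^2/\sqrt A\le4b\ell$.
\item From the first two terms of $P$, if $l=1$: \ $4\ell^2\sqrt{M_1}\le16b\ell$.
\end{itemize}
Since $b\ell=\pi^{1-1/\alpha}/k$, this is the required bound. Only $\Gamma_k$ contributes to $\partial_{t_j}P$. As $2^k\ge b$,
\[
|\partial_{t_j}P|\le4b^2/M_k\le4\ell^22^{-b}\le4\pi_0^{1-1/\alpha}.
\]

\emph{(H4).} We have $(B-1)\pi\le1$. So the left side of (H4) is at most $n/(b+1)!+n2^{-b}\le2n2^{-b}\le1/4$.
\end{proof}

The second pair has bounded noise. Its difficulty lies in following the lower-level solution.

\begin{lemma}\label{lem:pair2}
For $\alpha=\infty$, every $n$, and $\delta$ below an absolute constant, there is a hard pair with $TB\ge\delta^{-7/2}/2$, and with $N$ and $B$ polynomial in $1/\delta$.
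\end{lemma}
\begin{proof}
Take $\ell=\sqrt\delta$, $k=1$, $M_0=1$ and $M_1=\lceil\delta^{-2}\rceil$. Let $b_0=0$, $b=\lfloor M_1/2\rfloor$, $B=b+1$, $\pi=1$ and $\pi_0=1/(4nB)$. Then (H4) and the bound on $TB$ hold. Define
\begin{align*}
P&=-\delta\ell\sum_j\chi(8d_{j-1})\,\psi\big(\langle e_1,s_{j,1}\rangle/\ell\big),\\
Q&=F+8\delta^2\sum_j\omega_j\,\psi(t_j/\delta)\Big[1-\chi\big(4\|s_{j,1}/\delta-e_1\|^2\big)\Big].
\end{align*}
The terms of $P$ involve disjoint variables. So $\|\nabla^2P\|\le C\delta/\ell\le1/4$, $\|\nabla^3P\|\le C\delta/\ell^2=C$ and $\|\nabla P\|\le C\delta\sqrt T$. Each term added to $F$ has gradient at most $C\delta$ and Hessian at most $C$, and terms with $j$ of equal parity involve disjoint variables. This gives (H1).

The minimizer has $s_0^*=0$ and $s_{j,1}^*=\delta\chi(8d_{j-1})e_1$. Whenever $\omega_j\ne0$, this equals $\delta e_1$, and the bracket in $Q$ vanishes. This gives (H2).

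Suppose $w$ is stuck at $j$. All terms with index above $j$ vanish near $w$. At least half of the coordinates of $s_{j,1}$ are zero, so the $j$th bracket equals $1$ and has zero gradient. By (O2), $\partial_{t_j}Q=0$. Finally $\partial_{t_j}P=0$, and the partial derivatives of $P$ in $s_{j,1}$ are at most $\delta/\sqrt{M_1}\le2/M_1$. This gives (H3).
\end{proof}

The third pair gives the term proportional to $1/n$. Placing the useful gradient behind a clipped scalar lower-level variable follows the single-agent constructions \citep{kwon2024,gu2026,pan2026,zhang2026}. Sampling the coordinates of $t_j$ keeps the noise bounded.

\begin{lemma}\label{lem:pair3}
For $\alpha=\infty$, every $n$, and $\delta$ below an absolute constant, there is a hard pair with $TB\ge\delta^{-6}/(2n)$, and with $N$ and $B$ polynomial in $1/\delta$.
\end{lemma}
\begin{proof}
Take $\ell=\delta$, $k=0$, $M_0=\lceil\delta^{-4}\rceil$ and $b_0=\lfloor M_0/2\rfloor$. Let $\pi=\pi_0=1$ and $b=B=\lfloor b_0/n\rfloor+1\ge M_0/(2n)$. Then (H4) and the bound on $TB$ hold. Define
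\[
\Sigma=\sum_j\omega_j\Psi(d_j)\,\chi\Big(\frac8{\delta^2}\sum_{i>j}\|t_i\|^2\Big),\qquad
P=-\delta^3\psi(s_0/\delta)\,\Sigma,\qquad Q=F+\delta^2\Sigma-s_0 .
\]
By (O3), each point lies in the support of at most two terms of $\Sigma$. So $0\le\Sigma\le64$ and $\|\nabla^m\Sigma\|\le C\delta^{-m}$ for $m\le3$, which gives (H1). For $\delta\le1/64$ the minimizer is $s_0^*=\delta^2\Sigma$, which gives (H2).

Suppose $w$ is stuck at $j$. By (O1), the terms of $F$ and $\Sigma$ with index above $j$ vanish near $w$. The terms with index below $j$ depend on an idle coordinate only through its square, so they have zero derivative in it. The $j$th term of $\Sigma$ equals $\omega_j\Psi(d_j)$ near $w$. It cancels the $j$th term of $F$ in $Q$. Its contribution to an idle partial derivative of $P$ in $t_j$ is at most $16\delta^2/\sqrt{M_0}\le C/M_0$. This gives (H3).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
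Set $\delta=3\sqrt\epsilon$. The conclusion of Lemma~\ref{lem:transfer} then implies $\E\|\nabla\Phi(\hat x)\|^2\ge\delta^2/4>\epsilon$.

Bounded noise satisfies Assumption~\ref{as:noise} for every $\alpha$. So Lemmas~\ref{lem:pair3} and~\ref{lem:pair2} give the first two terms of the theorem. For $\alpha\ge3$, the third term is at most the second. For $\alpha<3$ and $\delta\le\lceil\log_28n\rceil^{-C_1}$, Lemma~\ref{lem:pair1} gives the third term. For $\alpha<3$ and larger $\delta$, the third term is at most $1$ once $C_\star$ is large enough, so again it is at most the second. The sum of the three terms is at most three times the largest, and we use the corresponding instance.
\end{proof}

\section{Discussion}
\subsection{Rounds and samples}
Theorem~\ref{thm:lower} bounds parallel time. For algorithms in which all agents draw the same number of samples per iteration, this is also the number of samples per agent. If agents may stay idle, the term $\epsilon^{-\gamma}$ does not imply that each of them draws that many samples.

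\subsection{Scope of the lower bound}
The oracle returns only gradients. It is not required to be continuous in the query for a fixed seed, so the theorem does not cover the stronger assumptions used for variance reduction. The hard instances have polynomially large dimension. For $\alpha<3$ the bound loses a fixed power of $\log n$, which we have not optimized, and it is not claimed to be tight for exponentially many agents. We also do not claim that the network term of Theorem~\ref{thm:upper} is optimal.

\subsection{The global problem}
In Lemmas~\ref{lem:pair1} and~\ref{lem:pair2}, each agent must discover its own lower-level coordinates, and the samples of other agents cannot help it. In global DSBO on a complete graph, the agents can query a common point and average, which gives one oracle of variance $\sigma^2/n$ for the one lower-level problem. Our floor therefore does not apply to global DSBO.

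\end{document}
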